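# Dwell-Time Limits of Neuromorphic Controllers for Unstable Linear Systems: The Role of the Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the minimum time between spikes, or dwell-time, can be when a spiking controller must keep bounded all solutions that start near an unstable equilibrium. The plant is linear, time-invariant, single-input and stabilizable, with no poles on the imaginary axis. The controller has $m$ pairs of neurons, and each pair fires spikes of one fixed magnitude, chosen by the designer. We prove that one pair achieves every dwell-time below $(\ln 2)/h$, where $h$ is the sum of the unstable poles. When the unstable poles $\lambda_1\ge\dots\ge\lambda_n$ are real, we determine the limit for every $m$, up to a factor that depends only on $m$. All dwell-times are achievable if and only if $m\ge n$. For $m<n$, the limit multiplied by $\lambda_m+\dots+\lambda_n$ lies between $\ln 2$ and a constant $C_m$, and $\ln 2$ cannot be increased. The upper bounds hold however the spikes are generated. The lower bounds are realized by uncoupled leaky integrate-and-fire neurons driven by smooth static functions of the plant state.

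## I. Introduction

A spiking controller acts through pulses of fixed size, so it can only decide which neuron fires and when. Its actuator usually needs time to recover after each pulse, as in the pellet fueling of fusion plasmas [1]. The dwell-time is therefore a design constraint, and one would like to know which values of it are compatible with a given plant.

Petri, Scheres, Steur and Heemels [2] modeled a pair of leaky integrate-and-fire neurons in feedback with a linear plant as a hybrid system. For scalar plants they proved practical stability with a positive dwell-time, and they suggested that plants of higher order may need several pairs of neurons. Later work treats higher-order plants by emulating a continuous feedback [3], and considers nonlinear plants [4] and clocked spikes [5]. The controller in [6] uses graded spikes, as a step towards arrays of fixed-amplitude neurons working at different scales. These results are sufficient conditions for particular designs. To our knowledge, it has remained open which dwell-times no design can reach, and what is gained by adding neurons.

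The question is related to the data-rate theorem [7], in which the sum $h$ of the unstable poles is the information rate needed for stabilization. That theorem does not answer it. On the one hand, the time of an event can carry an unlimited amount of information when there is no delay [8]. On the other hand, a spike enters the plant without passing through a decoder, and it excites all modes at once.

The closest results concern spikes on a clock of period $\tau$, for which the states that can be kept bounded form a self-affine set. A theorem of Hare and Sidorov [9] implies that this set is a neighborhood of the origin if $h\tau\le(\ln2)/n$, where $n$ is the number of unstable poles and the sampled plant is assumed controllable.

Our first contribution is that, with free spike times, $h\tau<\ln 2$ suffices for a single pair of neurons. This holds for any number of real or complex unstable poles, provided that no pole lies on the imaginary axis, and the constant is optimal. The proof turns a power series of Shmerkin and Solomyak [10] into a finite burst of spikes, and steers the plant by shifting spikes within that burst.

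Our second and main contribution answers the question about several pairs of neurons when the unstable poles are real. Each additional pair removes one pole, the fastest remaining one, from the sum that limits the dwell-time. Up to a factor depending only on the number of pairs, no controller does better. In particular, arbitrarily long dwell-times require exactly as many pairs as there are unstable poles.

Finally, for real unstable poles, we show that the neuron model of [2] is not a restriction. If open-loop spike trains can keep a neighborhood of the origin bounded, then these neurons can do so in closed loop, under small disturbances and with an arbitrarily small loss of dwell-time. All our positive results use state feedback through nonlinear static functions, and the closed-loop property they give is uniform boundedness.

Section II collects preliminaries, and Section III describes the controller and the problem. The results are stated in Section IV and illustrated in Section V. Section VI concludes, and the proofs are in the Appendix.

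## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Hybrid systems, hybrid time $(t,j)$ and solutions are understood as in [11]. Eigenvalues and zeros are counted with multiplicity. We use the following known results.

**(F1)** [10, Corollary 2.4]. Let $z_1,\dots,z_n$ be a list of points in the open unit disk, closed under conjugation, with $\prod_i|z_i|\ge 1/2$. Then some power series $1+\sum_{k\ge1}s_kz^k$ with $s_k\in\{-1,0,1\}$ vanishes at $z_1,\dots,z_n$.

**(F2)** Skolem–Mahler–Lech theorem [12]. Consider a complex linear recurrence sequence with nonzero characteristic roots, such that no quotient of two distinct roots is a root of unity. The sequence is identically zero or has finitely many zeros.

**(F3)** [13, Chapter 3]. If $(A,B)$ is controllable and $\lambda\mapsto e^{\lambda t}$ is injective on the spectrum of $A$ for some real $t\ne0$, then $(e^{At},B)$ is controllable.

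**(F4)** [14, Part V]. A nonzero function $\sum_ip_i(t)e^{\gamma_it}$, with real polynomials $p_i$ and distinct real $\gamma_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros.

## III. Neuromorphic controller and dwell-time problem

Consider the plant
$$\dot x=Ax+Bu+v, \tag{1}$$
with state $x\in\mathbb R^n$, scalar spiking input $u$ and disturbance $v$.

**Assumption 1.** The pair $(A,B)$ is controllable and all eigenvalues of $A$ have positive real part.

We set $h:=\operatorname{tr}A$. Assumption 1 covers every unstable, stabilizable plant without poles on the imaginary axis, by restriction to its unstable part. Indeed, the stable part stays bounded under bounded disturbances and bounded spikes with a dwell-time.

The controller consists of $m$ pairs of the neurons used in [2]. Pair $i$ has spike magnitude $\alpha_i>0$ and receives a signal $\kappa_i(x)\in\mathbb R$. We take the magnitudes distinct and label each neuron by its spike, which is an element of
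$$\mathcal A:=\{\pm\alpha_1,\dots,\pm\alpha_m\}.$$
The inputs of the two neurons of pair $i$ are $g_{-\alpha_i}:=\max(0,\kappa_i)$ and $g_{\alpha_i}:=\max(0,-\kappa_i)$. Given a leak $\mu>0$ and a threshold $\Delta>0$, the closed loop is the hybrid system
$$
\begin{aligned}
&\dot x=Ax+v,\quad \dot\xi_a=-\mu\xi_a+g_a(x)\ \ (a\in\mathcal A), &&\text{if }\xi_a\le\Delta\text{ for all }a,\\
&x^+=x+aB,\quad \xi_a^+=0,\quad \xi_{a'}^+=\xi_{a'}\ \ (a'\ne a), &&\text{if }\xi_a\ge\Delta .
\end{aligned}\tag{2}
$$
The model of [2] corresponds to $m=1$ and $\kappa_1(x)=Cx$. System (2) has no clock, refractory timer or coupling between neurons, so any dwell-time has to result from the closed-loop dynamics.

**Definition 1.** System (2) *confines* a set $X$ *with dwell-time* $\tau$ if there are $\Upsilon,\bar v>0$ such that, for every measurable $v$ with $|v|\le\bar v$, every solution with $x(0,0)\in X$ and $\xi_a(0,0)\in[0,\Delta)$ for all $a$ has the following properties:

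1. $|x(t,j)|\le\Upsilon$ on its whole domain.
2. Any two jumps, of the same neuron or of different neurons, are at least $\tau$ apart in $t$.

To state limits that hold for all controllers, we also consider open-loop inputs with $v=0$. A *$\tau$-train* is an input $u=\sum_ka_k\delta(t-t_k)$ with $a_k\in\mathcal A$, $t_1\ge0$ and $t_{k+1}-t_k\ge\tau$. It may be empty, finite or infinite. The resulting solution is
$$x(t)=e^{At}\Big(x_0+\sum_ka_ke^{-At_k}B\Big)-\sum_{t_k>t}a_ke^{A(t-t_k)}B .$$
The last sum is bounded, so the solution is bounded if and only if
$$x_0=-\sum_ka_ke^{-At_k}B. \tag{3}$$
In that case we say that the train *holds* $x_0$. Let $\mathcal S(\tau,\mathcal A)$ be the set of states held by some $\tau$-train.

**Definition 2.** A dwell-time $\tau>0$ is *feasible* for $\mathcal A$ if $\mathcal S(\tau,\mathcal A)$ is a neighborhood of the origin. We denote by $\tau_m^\star$ the supremum of the dwell-times that are feasible for some $\mathcal A$ with at most $m$ magnitudes.

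Thus, if $\tau>\tau_m^\star$, no controller with $m$ spike magnitudes and dwell-time $\tau$ keeps a ball around the origin bounded. This is so however small the ball is, and whatever information, memory or neuron model the controller has.

## IV. Main analysis and design

We begin with one pair of neurons and arbitrary unstable poles.

**Theorem 1.** *Let Assumption 1 hold and let $0<\tau<(\ln2)/h$. There exist $\rho>0$ and an integer $N$ such that, for every $\alpha>0$ and $\mathcal A=\{\pm\alpha\}$, the following hold.*

*(i) For $v=0$, every $x_0\in\rho\alpha\mathbb B$ is steered exactly to the origin by a $\tau$-train with at most $N$ spikes. In particular, $\tau_1^\star\ge(\ln2)/h$.*

*(ii) For all $\mu,\Delta>0$, there is a smooth, compactly supported $\kappa_1$ such that the two-neuron system (2) confines $\rho\alpha\mathbb B$ with dwell-time $\tau$.*

The condition in Theorem 1 involves neither the order of the plant nor the imaginary parts of its poles. In the terms of [7], it says that the plant produces less than one bit per dwell-time.

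The next theorem shows that a restriction of this kind is unavoidable, and describes how it is relaxed by further pairs.

**Theorem 2.** *Let Assumption 1 hold, and let the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$ be real. For $m\le n$, set $h_m:=\lambda_m+\dots+\lambda_n$.*

*(i) If $m\ge n$, then $\tau_m^\star=\infty$.*

*(ii) If $m<n$, then*
$$\frac{\ln2}{h_m}\le\tau_m^\star\le\frac{C_m}{h_m}, \tag{4}$$
*where $C_1=3$ and $C_m=50m^3\ln(8m^2)$ for $m\ge2$. If $n\ge2$, then also $\tau_1^\star\le(\ln2)/\lambda_1$.*

*(iii) For every $m$, the infimum of $h_m\tau_m^\star$ over all such plants with $n>m$ equals $\ln2$.*

Scalar plants, which are the subject of [2], are exceptional by this theorem. There a single spike can cancel the state exactly, after which the controller can wait as long as required. With two real unstable poles, a spike aimed at the slow mode also excites the fast one. That excitation must be cancelled by later spikes before it outgrows them.

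A second magnitude removes this difficulty for the fastest mode. A very small spike, fired well in advance, is amplified into the displacement of the fastest mode that the large spikes will need, and it barely affects the other modes. The upper bound in (4) shows that, up to the factor $C_m$, each new magnitude does this for only one pole.

Theorem 2 concerns open-loop trains. The next result transfers it to the closed loop, together with the set of initial states.

**Theorem 3.** *Let Assumption 1 hold, and let the eigenvalues of $A$ be real. Suppose that $\tau'$ is feasible for $\mathcal A$, and let $0<\tau<\tau'$ and $\mu,\Delta>0$. Then there are smooth, compactly supported $\kappa_1,\dots,\kappa_m$ such that (2) confines $\mathcal S(\tau',\mathcal A)$ with dwell-time $\tau$. In particular, every $\tau<\tau_m^\star$ is achieved on a neighborhood of the origin by at most $m$ pairs of neurons.*

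No controller with spikes in $\mathcal A$ and dwell-time $\tau'$ can keep a state outside $\mathcal S(\tau',\mathcal A)$ bounded. In this sense (2) achieves the optimal trade-off between the set of initial states and the dwell-time.

**Remark 1.** Replacing $\alpha_i$ by $c\alpha_i$ and $\kappa_i$ by $\kappa_i(\cdot/c)$ multiplies $X$, $\Upsilon$ and $\bar v$ by $c$, and leaves $\tau$ unchanged. One can therefore prescribe either the ball of initial states or the bound on the solutions. We do not claim that both can be prescribed, and the ratio between them may be large.

**Remark 2.** Theorem 1(ii) and Theorem 3 apply locally to $\dot x=f(x)+Bu$ when $f$ is $C^1$, $f(0)=0$ and the linearization satisfies their hypotheses. For small $c$ in Remark 1, the term $f(x)-Ax$ is smaller than $c\bar v/2$ on $2c\Upsilon\mathbb B$, and it can be treated as part of the disturbance.

**Remark 3.** For complex poles we obtain a weaker form of the dichotomy in Theorem 2. Under Assumption 1 alone, $\tau_{n+1}^\star=\infty$, whereas $\tau_m^\star<\infty$ if the poles have more than $m$ distinct real parts. The proof is at the end of the Appendix.

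## V. Numerical example

The values in this section are computed from the formulas above. Let $A=\operatorname{diag}(100,2,1)$ and $B=(1,1,1)^\top$. Theorem 2 gives the following.

| Pairs of neurons | Dwell-time limit |
|---|---|
| 1 | between $(\ln2)/103\approx0.00673$ and $(\ln2)/100\approx0.00693$ |
| 2 | finite, and at least $(\ln2)/3\approx0.231$ |
| 3 | none |

For one pair the limit is thus known to within 3%. A second pair increases it by a factor of more than 33.

To see a burst as in Theorem 1(i), consider only the two slow states $x_2,x_3$. Fire five spikes of magnitude $\alpha$ and signs $+,-,-,+,+$ at the times $t_k=\ln(6/z_k)$, where $(z_1,z_2,z_3)=(6,5,4)$. Condition (3) becomes
$$z_4^2+z_5^2=5-36x_2(0)/\alpha,\qquad z_4+z_5=3-6x_3(0)/\alpha .$$
For zero initial state it is solved by $(z_4,z_5)=(2,1)$, and this burst has no net effect on either mode. If $|x_2(0)|,|x_3(0)|\le\alpha/200$, there is a solution with $0<1.5z_5\le z_4\le2.14$. Moving the last two spikes then brings both states exactly to zero, with dwell-time $\ln(6/5)\approx0.182$.

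The role of the second pair is also visible here. A spike of magnitude $\beta$, fired $T$ time units before the burst, contributes
$$\beta e^{100T}\,(1,\ e^{-98T},\ e^{-99T})^\top$$
to the state at the start of the burst. It acts almost only on $x_1$.

## VI. Conclusions

We have related the dwell-time of a fixed-amplitude spiking controller to the unstable poles of the plant and to the number of neurons. Under Assumption 1, one pair suffices whenever $h\tau<\ln2$. For real poles, each further pair removes the fastest remaining pole from this condition, the resulting bound is tight up to a factor depending only on the number of pairs, and $n$ pairs remove the limit altogether. Leaky integrate-and-fire neurons realize these dwell-times in closed loop.

Several questions remain. We have not optimized $C_m$, and we have not determined the analogue of (4) for complex poles. Poles on the imaginary axis, several inputs and output feedback are not covered. The functions $\kappa_i$ come from a compactness argument, and it would be useful to know how closely linear ones can approach the limits.

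## Appendix

### A. From spike trains to neurons

Call a compact neighborhood $X$ of the origin *$\tau$-returnable* if every $x\in X$ is steered into $\operatorname{int}X$ by a finite $\tau$-train, at a time $T\ge\tau$ that is at least $\tau$ after the last spike, if there is one.

**Lemma 1.** *If $X$ is $\tau$-returnable, then for all $\mu,\Delta>0$ there are smooth, compactly supported $\kappa_i$ such that (2) confines $X$ with dwell-time $\tau$.*

*Proof. Step 1: reduction to single spikes.* Fix $x\in X$, with train $(t_k,a_k)_{k\le N}$ and return time $T$. Working backwards, choose closed balls $Q_N,\dots,Q_1$ of positive radius, centered at the states just before the spikes, such that
$$e^{A(T-t_N)}(Q_N+a_NB)\subset\operatorname{int}X,\qquad e^{A(t_{k+1}-t_k)}(Q_k+a_kB)\subset\operatorname{int}Q_{k+1}.$$
Choose an open neighborhood $U_x$ of $x$ with $e^{At_1}U_x\subset Q_1$. If the train is empty, require $e^{AT}U_x\subset X$ instead. Finitely many $U_x$ cover $X$. Let $K$ be the union of $X$ and the corresponding balls, and define
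$$\mathcal W:=\{x:e^{At}x\in K\text{ for some }t\ge0\},\qquad \mathcal V:=\{x:e^{At}x\in\operatorname{int}K\text{ for some }t\ge\tau\}.$$
The set $\mathcal W$ is compact, since $e^{-At}K\subset K$ for all large $t$. The set $\mathcal V$ is open, and $e^{At}\mathcal V\subset\mathcal W$ for $t\in[0,\tau]$. By construction, every $z\in K$ satisfies
$$e^{At}z\in K\text{ for some }t>0,\qquad\text{or}\qquad z+aB\in\mathcal V\text{ for some }a\in\mathcal A. \tag{5}$$

*Step 2: the neuron inputs.* Consider the open sets $O_a:=\{x\notin\mathcal W:x+aB\in\mathcal V\}$. Each nonzero orbit of $\dot x=Ax$ has a last point $z$ in $K$, and there the second alternative in (5) holds. Hence $e^{At}z\in O_a$ for some $a$ and all small $t>0$. So every nonzero orbit meets some $O_a$.

Take $P\succ0$ with $A^\top P+PA\succ0$, and let $\mathcal E:=\{\omega:\omega^\top P\omega=1\}$. The map $(\theta,\omega)\mapsto e^{A\theta}\omega$ is a diffeomorphism from $\mathbb R\times\mathcal E$ onto $\mathbb R^n\setminus\{0\}$. By compactness, there are finitely many relatively open sets $E_l$ covering $\mathcal E$, bounded open intervals $I_l$ and spikes $a_l$ such that $I_l\times E_l$ is mapped into $O_{a_l}$. We shrink the intervals so that they are pairwise disjoint and still nonempty.

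Choose smooth $\chi_l\ge0$ with compact support in $E_l$ and $\sum_l\chi_l>0$ on $\mathcal E$. Choose smooth $\psi_l\ge0$, not identically zero, with compact support in $I_l$. For $\Gamma>0$, set $g_a(0):=0$ and
$$g_a(e^{A\theta}\omega):=\Gamma\sum_{l:\,a_l=a}\psi_l(\theta)\chi_l(\omega).$$
The supports of the $g_a$ are compact and pairwise disjoint, and $\operatorname{supp}g_a\subset O_a$. These functions are therefore the neuron inputs produced by $\kappa_i:=g_{-\alpha_i}-g_{\alpha_i}$.

If $x\in\partial\mathcal W$, then $x\neq0$ and the backward orbit of $x$ lies in $\mathcal W$. Hence some $g_a$ is positive somewhere on its forward orbit. All these forward orbits have left the supports after a common time $T_0$. By compactness of $\partial\mathcal W$, we can choose $\Gamma$ such that
$$\max_a\int_0^{T_0}e^{-\mu(T_0-t)}g_a(e^{At}x)\,dt\ge2\Delta\qquad\text{for all }x\in\partial\mathcal W. \tag{6}$$
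Now choose $\bar v$ so small that solutions of $\dot x=Ax+v$ with $|v|\le\bar v$ have two properties.

(a) If they start in $\partial\mathcal W$, the maximum in (6), evaluated along them, exceeds $\Delta$.

(b) If they start in $\mathcal V$, they avoid all supports during $[0,\tau]$.

Property (a) follows from uniform continuity of the $g_a$. Property (b) holds because the undisturbed solutions remain in $\mathcal W$, which is at positive distance from the supports.

*Step 3: closed-loop solutions.* Consider a flow interval that starts with $x\in\mathcal W$ and all $\xi_a\in[0,\Delta)$. By (a), it ends within $T_0$ time units of any visit of $x$ to $\partial\mathcal W$. So $x$ stays in the bounded set reachable from $\mathcal W$ within time $T_0$.

If $\xi_a=\Delta$ at the end of the interval, its left derivative there is nonnegative. This gives $g_a(x)\ge\mu\Delta>0$, which can hold for only one $a$. After the jump, all potentials are therefore in $[0,\Delta)$, and $x\in\mathcal V\subset\mathcal W$. By (b), all neuron inputs vanish for the next $\tau$ time units, so no jump occurs in that time. The lemma follows by induction over the flow intervals. ∎

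### B. Proof of Theorem 1

By scaling, we may take $\alpha=1$. Choose $\tau'\in(\tau,(\ln2)/h)$ such that $e^{(\lambda-\lambda')\tau'}$ is not a root of unity for any distinct eigenvalues $\lambda,\lambda'$ of $A$. This excludes only countably many values.

Let $M:=e^{-A\tau'}$, so that $\det M=e^{-h\tau'}>1/2$. By (F1), there is a series $f(z)=\sum_{k\ge0}s_kz^k$ with $s_0=1$, $s_k\in\{-1,0,1\}$ and $f(M)=0$. If $f$ is a polynomial of degree $d$, replace it by $f(z)/(1-z^{d+1})$. We may thus assume that $s_k\ne0$ for infinitely many $k$.

The vectors $M^kB$ with $s_k\ne0$ span $\mathbb R^n$. Otherwise, for some $c\ne0$, the recurrence sequence $c^\top M^kB$ would have infinitely many zeros. It would vanish identically by (F2), contradicting (F3).

Select $k_1,\dots,k_n$ with $s_{k_i}\ne0$ such that the vectors $M^{k_i}B$ form a basis, and define
$$\Phi(\eta):=\sum_{i=1}^ns_{k_i}(e^{-A\eta_i}-I)M^{k_i+1}B,\qquad \eta\in\mathbb R^n.$$
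We have $\Phi(0)=0$. The Jacobian at $0$ has the independent columns $-s_{k_i}AM^{k_i+1}B$. By the inverse function theorem, the image of the cube $\max_i|\eta_i|<(\tau'-\tau)/2$ contains $2\rho\mathbb B$ for some $\rho>0$.

Choose $N>\max_ik_i$ such that $r_N:=\sum_{k\ge N}s_kM^{k+1}B$ satisfies $|r_N|\le\rho$. For each $k<N$ with $s_k\ne0$, fire the spike $s_k$ at time $(k+1)\tau'$, shifted by $\eta_i$ if $k=k_i$. For $\eta$ in the cube, this is a $\tau$-train. Since $f(M)=0$, it holds the state $r_N-\Phi(\eta)$, and these states cover $\rho\mathbb B$.

A finite train that holds $x_0$ leaves the plant at the origin after its last spike. This proves (i). It also shows that $\rho\mathbb B$ is $\tau$-returnable, so (ii) follows from Lemma 1. ∎

### C. Proof of Theorem 2: lower bounds

In this part the eigenvalues of $A$ are real.

**Lemma 2.** *Let $\tau<\tau'$, and let $x$ be held by a $\tau'$-train with at least $n+1$ spikes. Then every state near $x$ is held by a $\tau$-train that differs from it only in $t_2,\dots,t_{n+1}$.*

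*Proof.* For $c\neq0$, the function $c^\top e^{-At}B$ is not identically zero, by controllability. By (F4), it has fewer than $n$ real zeros. Hence the vectors $a_kAe^{-At_k}B$, $k=2,\dots,n+1$, are independent. They are the partial derivatives of the right-hand side of (3). Apply the inverse function theorem with shifts smaller than $(\tau'-\tau)/2$. ∎

Let $n\ge2$, and let $\mathbf e$ be a unit eigenvector for $\lambda_1$. Let $\pi$ be the projection onto the quotient $\mathbb R^n/\mathbb R\mathbf e$. The induced pair $(\bar A,\bar B)$ is controllable and has the eigenvalues $\lambda_2,\dots,\lambda_n$.

**Lemma 3.** *Suppose that $\tau'$ is feasible for $\mathcal A$ and the plant $(\bar A,\bar B)$, and let $\tau<\tau'$. Then there is $\beta>0$ such that $\tau$ is feasible for $\mathcal A\cup\{\pm\beta\}$ and the plant $(A,B)$.*

*Proof. Step 1: a target set.* Take a closed ball around the origin of the quotient whose points are all held by $\tau'$-trains, and let $\mathbb S$ be its boundary.

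Each $\bar x\in\mathbb S$ is held by a $\tau'$-train with at least $n+1$ spikes. Indeed, its train is nonempty. If the train is finite, delay its last spike slightly. The state $\tau'$ time units after that spike is then small and nonzero, so it is held by a nonempty $\tau'$-train. Concatenation gives a longer train that holds $\bar x$, and this can be repeated.

Applied to $(A,B)$, such a train holds a state $p$ with $\pi p=\bar x$. By Lemma 2, $p$ belongs to the open set $U:=\operatorname{int}\mathcal S(\tau,\mathcal A)$. Since $\pi$ is open and $\mathbb S$ is compact, there are $r,R>0$ such that
$$\text{each }\bar x\in\mathbb S\text{ equals }\pi p\text{ for some }p\text{ with }|p|\le R\text{ and }p+r\mathbb B\subset U. \tag{7}$$

For small $z$ with $\pi z\ne0$, let $L$ be the first time at which $\pi e^{AL}z\in\mathbb S$. This time tends to infinity as $z\to0$. Fix $\varepsilon\in(0,r/2)$ so small that $\|e^{-AL}\|R\le r/2$ for all such $z\in\varepsilon\mathbb B$.

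*Step 2: an auxiliary plant.* Consider $\dot z=Az$ with jumps $\pm b$. Call $b\in\mathbb R^n$ *good* if every $z\in\varepsilon\mathbb B$ can be steered, with at most one jump, in one of two ways:

- into $U$; or
- into $\operatorname{int}(\varepsilon\mathbb B)$, at a time at least $\tau$ after both the start and the jump.

We claim that $b=r\mathbf e$ is good. If $z=0$, no jump is needed. If $z=\zeta\mathbf e\ne0$, jump to the origin when $|\zeta|e^{\lambda_1t}=r$, and then wait.

If $\pi z\ne0$, take $p$ from (7) for $\bar x=\pi e^{AL}z$. Then $e^{AL}z-p=\zeta\mathbf e$ for some $\zeta\in\mathbb R$, and
$$|\zeta|e^{-\lambda_1L}=|z-e^{-AL}p|\le r .$$
If $|\zeta|\le r$, then $e^{AL}z\in U$ without a jump. Otherwise there is $t\in[0,L]$ with $re^{\lambda_1(L-t)}=|\zeta|$. The jump $-\operatorname{sign}(\zeta)r\mathbf e$ at that time leads to $p\in U$ at time $L$. This proves the claim.

Both targets are open and $\varepsilon\mathbb B$ is compact. Hence every $b$ close to $\pm r\mathbf e$ is good.

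*Step 3: the new magnitude.* By controllability, the eigenspace of $\lambda_1$ is $\mathbb R\mathbf e$, and $B$ has a nonzero component in the corresponding generalized eigenspace. So $e^{AT}B/|e^{AT}B|$ tends to $\mathbf e$ or to $-\mathbf e$ as $T\to\infty$, also when $\lambda_1$ is repeated. Choose $T\ge\tau$ and $\beta>0$ such that $b:=\beta e^{AT}B$ is good.

Under spikes $\pm\beta$, the variable $z:=e^{AT}x$ follows the auxiliary plant. Start from any $x_0\in e^{-AT}\varepsilon\mathbb B$ and apply Step 2 repeatedly.

If $z$ returns to $\varepsilon\mathbb B$ forever, then $x$ is bounded along a sequence of times tending to infinity, which implies (3). Otherwise $z$ reaches a point of $U$. After $T$ further time units without spikes, $x$ equals that point, and a $\tau$-train with spikes in $\mathcal A$ holds it. In both cases all spikes are at least $\tau$ apart. ∎

Let $m\le n$. Applying Lemma 3 $m-1$ times shows that $\tau_m^\star$ is at least the value of $\tau_1^\star$ for a controllable plant with eigenvalues $\lambda_m,\dots,\lambda_n$. By Theorem 1, that value is at least $(\ln2)/h_m$. This is the lower bound in (4).

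If $m=n$, the remaining plant is scalar. By (3), trains with at most one spike hold an interval around its origin, so every $\tau$ is feasible. Since $\tau_m^\star$ is nondecreasing in $m$, item (i) follows.

### D. Proof of Theorem 2: upper bounds

To a nonempty $\tau$-train we associate the function
$$D(s):=\sum_ka_ke^{-st_k/\tau},\qquad\operatorname{Re}s>0.$$

**Lemma 4.** *Let Assumption 1 hold and let $\tau$ be feasible for $\mathcal A$. Remove from the list of eigenvalues of $A$ one real eigenvalue or one conjugate pair. Then, for some nonempty $\tau$-train, $D$ vanishes at $\tau\lambda$ for all remaining eigenvalues $\lambda$, with their multiplicities.*

*Proof.* Let $p$ be the monic polynomial whose roots are the removed eigenvalues. Take a small real $x\neq0$ with $p(A)x=0$. By (3), $x=-D(\tau A)B$ for some nonempty train. Hence $p(A)D(\tau A)B=0$, and controllability gives $p(A)D(\tau A)=0$. So $p(s)D(\tau s)$ is divisible by the minimal polynomial of $A$, which equals its characteristic polynomial. ∎

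Suppose that the train uses $m'\le m$ magnitudes. Grouping spikes of equal magnitude gives
$$D=\sum_{i=1}^{m'}c_i\varphi_i,\qquad\varphi_i(s)=e^{-s\theta_i}\Big(1+\sum_{d\in J_i}\pm e^{-sd}\Big). \tag{8}$$
Here $c_i\ne0$ and $\theta_{i+1}-\theta_i\ge1$, and each $J_i\subset[1,\infty)$ has gaps of at least $1$. In particular,
$$|e^{s\theta_i}\varphi_i(s)-1|\le(1-e^{-\operatorname{Re}s})^{-1}-1. \tag{9}$$

We need bounds on the zeros of $D$ that do not depend on the $c_i$ or the $\theta_i$. The first is a Newton polygon argument.

**Lemma 5.** *For each $\sigma_0>\ln2$ there is $\ell$, depending only on $\sigma_0$ and $m$, with the following property. The real parts of the zeros of $D$ in $\operatorname{Re}s\ge\sigma_0$ lie in a union of at most $m-1$ intervals of length $2\ell$.*

*Proof.* Set $q:=1/(e^{\sigma_0}-1)<1$ and $\ell:=\ln(2m/(1-q))$. The function $H(\sigma):=\max_i(\ln|c_i|-\sigma\theta_i)$ has at most $m-1$ corners on $\mathbb R$.

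Suppose that $\sigma=\operatorname{Re}s\ge\sigma_0$ is farther than $\ell$ from all corners. The slopes differ by at least $1$, so the maximal line exceeds every other line by at least $\ell$ at $\sigma$. By (9),
$$|D(s)|\ge e^{H(\sigma)}\big(1-q-2(m-1)e^{-\ell}\big)>0 .\qquad∎$$

The next lemma uses Jensen's formula, a standard tool for series with restricted coefficients; see, e.g., [15].

**Lemma 6.** *Let $N\ge1$, and let $w$ be analytic on $\operatorname{Re}s>0$ with $|w(s)-1|\le(1-e^{-\operatorname{Re}s})^{-N}-1$. Then the sum of the positive zeros of $w$ is at most $1.55N\ln(4N)$.*

*Proof.* Set $R:=\ln(4N)$. For $\operatorname{Re}s\ge R$, Bernoulli's inequality gives $|w(s)-1|\le1/3$. So the positive zeros $\nu$ lie in $(0,R)$, and $|w(R)|\ge2/3$. We also have $|w(s)|\le(1+1/\operatorname{Re}s)^N$.

Apply Jensen's formula on the circle $|s-R|=r$ and let $r\uparrow R$. For $c>r$, the mean of $\ln(c+r\cos\phi)$ over $\phi$ is $\ln\frac{c+\sqrt{c^2-r^2}}2$. We obtain
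$$\sum_\nu\frac\nu R\le\sum_\nu\ln\frac R{R-\nu}\le\ln\frac32+N\ln\frac{R+1+\sqrt{2R+1}}R\le0.41+1.14N .$$
The last step uses $R\ge\ln4$. ∎

**Lemma 7.** *Let $\nu_1\ge\nu_2\ge\dots$ be the positive zeros of $D$. Then $\sum_{i\ge m}\nu_i\le25m^3\ln(8m^2)$.*

*Proof.* We use the Wronskian method of Voorhoeve and van der Poorten [16]; see also [17]. Let $W_0:=1$, and for $1\le j\le m'$ let $W_j$ be the Wronskian of $\varphi_1,\dots,\varphi_j$.

*Step 1: zeros of $W_j$.* By multilinearity and the Vandermonde formula, $W_j(s)$ is the sum, over all choices $d_i\in\{0\}\cup J_i$, of the terms
$$\pm\, e^{-s\sum_{i\le j}(\theta_i+d_i)}\prod_{i<l\le j}(\theta_l+d_l-\theta_i-d_i).$$
The term with all $d_i=0$ is nonzero. Let $w_j$ be $W_j$ divided by that term.

Since $\theta_l-\theta_i\ge l-i$, we have
$$\left|\frac{\theta_l+d_l-\theta_i-d_i}{\theta_l-\theta_i}\right|\le\Big(1+\frac{d_i}{l-i}\Big)\Big(1+\frac{d_l}{l-i}\Big).$$
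Put $\sigma:=\operatorname{Re}s$ and $G(d):=\prod_{k=1}^{m-1}(1+d/k)$. Each term of $w_j$ then has modulus at most $\prod_{i\le j}G(d_i)^2e^{-\sigma d_i}$.

For each integer $k\ge1$, the interval $[k,k+1)$ contains at most one $d\in J_i$, and that point satisfies $d\le2k$. For integers $k\geq0$, we have $G(k)=\binom{k+m-1}{m-1}$. Therefore
$$\sum_{d\in\{0\}\cup J_i}G(d)^2e^{-\sigma d}\le\sum_{k\ge0}G(2k)^2e^{-\sigma k}\le\Big(\sum_{k\ge0}G(k)e^{-\sigma k/4}\Big)^2=(1-e^{-\sigma/4})^{-2m}.$$
It follows that $|w_j(s)-1|\le(1-e^{-\sigma/4})^{-2m^2}-1$. Apply Lemma 6 to $s\mapsto w_j(4s)$ with $N=2m^2$. The positive zeros of $W_j$ sum to at most $12.4m^2\ln(8m^2)$.

*Step 2: zeros of $D$.* For $y>0$, let $Z_y(f)$ be the number of zeros of $f$ in $(y,\infty)$. For real analytic $f,g$ with $gf'-g'f\not\equiv0$, we have
$$Z_y(f)\le1+Z_y(g)+Z_y(gf'-g'f). \tag{10}$$
To see this, apply Rolle's theorem to $f/g$ on each of the at most $1+Z_y(g)$ intervals on which $g\ne0$. At a zero of $g$, the function $gf'-g'f$ vanishes to at least the same order as $f$.

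For $0\le j<m'$, let $D_j$ be the Wronskian of $\varphi_1,\dots,\varphi_j,D$. These functions are analytic and linearly independent, so $D_j\not\equiv0$. We have $D_0=D$ and $D_{m'-1}=c_{m'}W_{m'}$. Jacobi's identity for Wronskians reads
$$W_jD_{j-1}'-W_j'D_{j-1}=W_{j-1}D_j,\qquad1\le j<m'.$$
By (10), $Z_y(D_{j-1})\le1+Z_y(W_j)+Z_y(W_{j-1})+Z_y(D_j)$. Adding these inequalities gives
$$\max\{0,\,Z_y(D)-m+1\}\le2\sum_{j=1}^{m'}Z_y(W_j).$$
Integrate over $y>0$. The left-hand side gives $\sum_{i\ge m}\nu_i$. By Step 1, the right-hand side gives at most $24.8m^3\ln(8m^2)$. ∎

*Upper bounds in item (ii).* Let $m<n$, and let $\tau$ be feasible with at most $m$ magnitudes. By Lemma 4, some $D$ vanishes at $\tau\lambda_1,\dots,\tau\lambda_{n-1}$. Hence $\tau\lambda_i\le\nu_i$ for $i<n$. Since $\lambda_n\le\lambda_m$, Lemma 7 gives
$$\tau h_m\le2\tau(\lambda_m+\dots+\lambda_{n-1})\le50m^3\ln(8m^2).$$

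If $m=1$, then (9) excludes zeros with $\operatorname{Re}s>\ln2$, so $\tau\lambda_1\le\ln2$. Lemma 6 with $N=1$, applied to $e^{s\theta_1}\varphi_1(s)$, then gives $\tau h_1\le1.55\ln4+\ln2<3$.

*Item (iii).* Fix $\tau>\ln2$. For $\Lambda>1$, take $n=m+1$ and a controllable plant with
$$\lambda_i=1+(m-i)\Lambda\quad(i\le m),\qquad\lambda_{m+1}=1/\Lambda .$$
Suppose that $\tau$ is feasible with at most $m$ magnitudes. By Lemma 4, some $D$ has the $m$ zeros $\tau\lambda_1,\dots,\tau\lambda_m$. They are at least $\tau$, and they are spaced $\tau\Lambda$ apart. For large $\Lambda$, this contradicts Lemma 5 with $\sigma_0=\tau$.

Thus $h_m\tau_m^\star\le(1+1/\Lambda)\tau$ for all large $\Lambda$. Let $\Lambda\to\infty$ and then $\tau\downarrow\ln2$. Together with the lower bound in (4), this proves (iii) and completes the proof of Theorem 2. ∎

### E. Proof of Theorem 3

Write $\mathcal S:=\mathcal S(\tau',\mathcal A)$, and represent absent spikes by $t_k=\infty$. The $\tau'$-trains then form a closed subset of the compact space $([0,\infty]\times\mathcal A)^{\mathbb N}$. The series (3) converges uniformly on this subset, because $t_k\ge(k-1)\tau'$. Hence $\mathcal S$ is compact.

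We show that each $x\in\mathcal S$ has a neighborhood whose points are steered into $\mathcal S$ by finite $\tau$-trains, at a time at least $\tau$ after both the start and the last spike.

If $x$ is held by a finite train, that train steers $x$ to the origin, where it stays. The same train works for nearby states, because $0\in\operatorname{int}\mathcal S$.

If $x$ is held by an infinite train, apply Lemma 2 and use only the first $n+1$ spikes of the modified train. At time $t_{n+2}$, the state is held by the unchanged remainder of the $\tau'$-train, so it belongs to $\mathcal S$.

By compactness, these neighborhoods cover $X:=\mathcal S+\varepsilon\mathbb B$ for some $\varepsilon>0$. Since $\mathcal S\subset\operatorname{int}X$, the set $X$ is $\tau$-returnable, and Lemma 1 completes the proof. ∎

### F. Proof of Remark 3

Given any $\tau$, choose $\tau'>\tau$ satisfying the root-of-unity condition of Part B. Let $\chi$ be the characteristic polynomial of $M=e^{-A\tau'}$, and take $f(z)=\chi(z)/(1-z^{n+1})$. Then $f(M)=0$, and $f$ has infinitely many nonzero coefficients, with at most $n+1$ distinct magnitudes. The rest of Part B applies with these coefficients as spikes. Hence $\tau_{n+1}^\star=\infty$.

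Now suppose that the poles have more than $m$ distinct real parts, and that $\tau$ is feasible with at most $m$ magnitudes. By Lemma 4, some $D$ has zeros $\tau\lambda$ with at least $m$ distinct real parts. These real parts, and the gaps between them, are proportional to $\tau$. For large $\tau$, this contradicts Lemma 5 with $\sigma_0=1$. ∎
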